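# Exact convergence exponents of Nesterov's scheme under growth and flatness, in dimension one and in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nesterov's scheme with momentum $n/(n+b)$, $b>0$, on smooth convex functions on $\mathbb R^N$ that have a unique minimizer and, near it, growth of order $p>2$ and flatness of order $\beta\in[1,p]$. We prove that, as $N\to\infty$, the worst-case convergence exponent of the function values tends to the median of
$$\frac p{p-2},\qquad \frac{2b\beta}{\beta+2},\qquad \frac{2p}{p-2}.$$
If $\beta>1$, it equals this median for all large $N$. We also compute the exponent exactly for $N=1$, where it can be strictly larger. In every dimension, the exponent $2p/(p-2)$ is reached if and only if $b\ge \frac{p(\beta+2)}{\beta(p-2)}$. Finally, for $b>1/2$ the scheme converges at a rate $n^{-1-\delta(N,b)}$, with $\delta(N,b)>0$, on every coercive smooth convex function on $\mathbb R^N$. The threshold $1/2$ is sharp.

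**Keywords:** convex optimization, Nesterov acceleration, growth condition, flatness condition, lower bounds, adiabatic invariant.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^N}F(x),\tag{1.1}$$
where $F$ is convex, attains its minimum, and has an $L$-Lipschitz gradient. Given $0<\gamma\le 1/L$, $x_0=x_1$ and coefficients $\alpha_n\in[0,1]$, the inertial gradient method is
$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\gamma\nabla F(y_n).\tag{1.2}$$
Gradient descent is the case $\alpha_n=0$. By the *Nesterov scheme* we mean the case $\alpha_n=n/(n+b)$ with $b>0$. Its error is $O(n^{-2})$ for $b\ge3$ [9, 14, 17] and $O(n^{-2b/3})$ for $b<3$ [2, 4]. It discretizes the equation
$$\ddot x+\frac bt\dot x+\nabla F(x)=0.\tag{1.3}$$

Apidopoulos, Aujol, Dossal and Rondepierre [1] asked how the rate depends on the shape of $F$ near its minimizer. They described this shape by a growth order $p$ and a flatness order $\beta$. For $p>2$, put
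$$\nu=\frac p{p-2},\qquad r=\frac{2b\beta}{\beta+2}.$$
Gradient descent has the rate $n^{-\nu}$ [10]. For the Nesterov scheme, [1] gives $O(n^{-r})$ when $b<1+2/\beta$, and $O(n^{-2\nu})$ when $\beta>2$ and $b\ge(\beta+2)/(\beta-2)$. These upper bounds are modelled on those for (1.3) [6]. They leave the optimal rate undetermined, and they suggest that for small $b$ the scheme may have a worse exponent than gradient descent.

We determine the exponent for all $b>0$, $p>2$ and $1\le\beta\le p$, in dimension one and in the limit of high dimension. It is never worse than that of gradient descent, and it depends on the dimension. On the line, the decay is controlled by the action of the oscillations. In high dimension we defeat this control with an orbit whose plane of rotation drifts along a fractal curve.

Section 2 defines the classes of functions. Section 3 states and discusses the results, and Section 4 proves them. The proofs of the lemmas are in Appendices A and B.

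## 2 Geometry near the minimizer

Replacing $F$ by $\gamma(F(x^*+\cdot)-\min F)$, we assume throughout that $\gamma=1$, that $\nabla F$ is $1$-Lipschitz, and that $\min F=F(0)=0$. The change $F\mapsto R^2F(\cdot/R)$ preserves these conventions and multiplies orbits by $R$.

**Definition 2.1** ([1]). The function $F$ satisfies the flatness condition $H(\beta)$, respectively the growth condition $\mathcal L(p)$, if for some $\eta,K>0$ and all $|x|\le\eta$,
$$\beta F(x)\le\langle\nabla F(x),x\rangle,\qquad\text{respectively}\qquad K|x|^p\le F(x).$$

Every convex function satisfies $H(1)$, and $\mathcal L(p)$ makes the minimizer unique. Write $S(E)=\{F\le E\}$. By convexity, $\mathcal L(p)$ gives
$$S(E)\subset B(0,CE^{1/p})\qquad(0<E\le1).\tag{2.1}$$
Condition $H(\beta)$ is equivalent to $F(\lambda x)\le\lambda^\beta F(x)$ for $0\le\lambda\le1$ and $|x|\le\eta$.

**Definition 2.2.** Let $\mathcal C_N(\eta,K)$ be the set of pairs $(F,x_0)$ in dimension $N$ such that $|x_0|\le1$ and both conditions hold with constants $\eta,K$. The *worst-case exponent* $\rho_N=\rho_N(b,\beta,p)$ is the supremum of the numbers $\rho$ such that the Nesterov scheme satisfies
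$$\sup_{\mathcal C_N(\eta,K)}F(x_n)=O(n^{-\rho})\qquad\text{for all }\eta,K>0.$$

Adding an independent variable with potential $|z|^p$ near $0$ shows that $\rho_{N+1}\le\rho_N$.

Several examples will be Moreau envelopes $F(y)=\min_x\{G(x)+\frac12|x-y|^2\}$ of finite convex functions with $G\ge G(0)=0$. Such an $F$ is convex and has a $1$-Lipschitz gradient. Every $y$ can be written uniquely as $x+h$ with $h\in\partial G(x)$, and then
$$|x|\le|y|,\qquad \nabla F(y)=h,\qquad F(y)=G(x)+\tfrac12|h|^2.\tag{2.2}$$

## 3 Main results and contributions

### 3.1 Main results

Unless stated otherwise, $b>0$, $p>2$ and $1\le\beta\le p$. Set
$$\rho_*=\min\{2\nu,\max\{\nu,r\}\},\qquad r_q=\frac{2bq}{q+2},\qquad \nu_q=\frac q{q-2}.$$

**Theorem 3.1 (Upper bounds).** *Assume $\mathcal L(p)$.*

1. *For every sequence $\alpha_n\in[0,1]$, method (1.2) satisfies $F(x_n)=O(n^{-\nu})$. If instead $p=2$, the decay is geometric.*
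2. *If $H(\beta)$ also holds, the Nesterov scheme satisfies $F(x_n)=O(n^{-\rho_*})$ when $r\ne2\nu$, and $F(x_n)=O(n^{-2\nu}\log^{2\nu}n)$ when $r=2\nu$.*

*The same bounds hold for $|x_n-x_{n-1}|^2$. They are uniform on $\mathcal C_N(\eta,K)$ and in $N$.*

**Theorem 3.2 (Dimension one).** *If $r\ge2\nu$, then $\rho_1=2\nu$. If $r<2\nu$, then $b+1-r>0$ and*
$$\rho_1=\max\Big\{\nu,\ r,\ \min\Big\{b+\frac12,\ 2\nu-\frac{2\nu-r}{2(b+1-r)}\Big\}\Big\}.$$

**Theorem 3.3 (High dimension).** *We have $\lim_{N\to\infty}\rho_N=\rho_*$. If $\beta>1$, then $\rho_N=\rho_*$ for all $N\ge N_0(b,\beta,p)$.*

*Moreover, if $\max\{\nu,r\}<\rho<\min\{2\nu,r_p\}$, then in some finite dimension there is a single pair $(F,x_0)$ such that $F$ satisfies $H(\beta)$, $F(x)\asymp|x|^p$ near $0$, and the Nesterov scheme satisfies $F(x_n)\asymp n^{-\rho}$.*

**Theorem 3.4 (Any fixed dimension).** *For $N\ge1$ and $b>1/2$, there is $\delta=\delta(N,b)>0$ such that the Nesterov scheme satisfies $F(x_n)=O(n^{-1-\delta})$ on every coercive convex $F:\mathbb R^N\to\mathbb R$ with $1$-Lipschitz gradient. The minimizer need not be unique. Also, $\rho_N\ge1+\delta$ for all $\beta,p$.*

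The first two theorems give the sharp friction threshold.

**Corollary 3.5.** *In every dimension, $\rho_N=2\nu$ if and only if $b\ge\frac{p(\beta+2)}{\beta(p-2)}$.*

### 3.2 Comments and relation with prior works

**Earlier rates for the Nesterov scheme.** The threshold of Corollary 3.5 agrees with that of [1] when $\beta=p$, and is smaller when $2<\beta<p$. Aujol, Dossal, Labarrière and Rondepierre [5] obtained $O(n^{-2\nu})$ without flatness for $b>5+8/(p-2)$, allowing composite objectives and several minimizers. In our smooth setting with a unique minimizer, the threshold without flatness is $3+6/(p-2)$.

The functions in Theorem 3.3 are comparable to $|x|^p$ on both sides, yet their rates fill an interval. Thus $H(\beta)$ cannot be replaced by an upper bound on the size of $F$.

We do not determine $\rho_N$ in intermediate dimensions, or the logarithmic factor at $r=2\nu$. For $\beta=1$, Theorem 3.3 asserts only a limit. In some regimes, the examples behind Theorem 3.2 depend on the horizon, as Definition 2.2 allows.

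**Comparison with gradient descent.** By Theorem 3.1, no momentum sequence in $[0,1]$ has a worse exponent than gradient descent under $\mathcal L(p)$. For strongly convex functions, geometric convergence is known for the Nesterov scheme [7, 11]. See [12] for constant momentum.

Theorem 3.4 fails for $b\le1/2$, since then $\rho_1=\nu$, which tends to $1$ as $p\to\infty$. For $1/2<b\le3/2$, Theorem 3.3 with $\beta=1$ shows that $\delta(N,b)$ must tend to zero as $N\to\infty$. In particular, no single dimension $N_0$ works for all parameters.

**Comparison with the continuous setting.** The exponents $r$ and $2\nu$ appear in the analysis of (1.3) in [6, 13]. See also [8] for earlier work on vanishing damping. The other exponents come from an additional dissipation term $|\nabla F(y_n)|^2$ of the discrete scheme, whose role was emphasized in [16]. For example, if $b=3$, $\beta=1$ and $p=3$, then $r=2$, $\rho_*=3$ and $\rho_1=7/2$.

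**Origin of the tools.** Prescribing an orbit and then interpolating a convex function is the approach of [18]. Spiral orbits are used for constant momentum in [15]. Our drifting plane follows a smoothed version of Assouad's snowflake embedding [3], and plays the role of Whitney's arc of critical points [19]. The one-dimensional arguments adapt the classical adiabatic invariant and Pohozaev's identity.

## 4 Asymptotic analysis

### 4.1 Outline of the proofs

An orbit of energy $E$ and amplitude $R$ oscillates with a period of order $P=R/\sqrt E$. Three effects compete.

- Whatever the momentum, the energy is halved within $O(P^2)$ steps. This gives $\nu$.
- If $P\ll n$, friction acts on a share of the energy that flatness bounds from below. This gives $r$.
- If $P\gtrsim n$, the growth condition forces $E\lesssim n^{-2\nu}$.

On the line, the action $R\sqrt E$ must also decay at least like $n^{-b}$ while the orbit oscillates. In any fixed dimension, a weaker constraint survives through the volume of the sublevel sets.

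### 4.2 The Lyapunov energy

Put $v_n=x_n-x_{n-1}$ and $g_n=\nabla F(y_n)$, so that $v_{n+1}=\alpha_nv_n-g_n$. For $n\ge2$, define
$$W_n=F(y_{n-1})-\tfrac12|g_{n-1}|^2,\qquad E_n=W_n+\tfrac12|v_n|^2,\qquad Q_n=\langle x_n,v_n\rangle-\tfrac12|v_n|^2.$$
The next two lemmas hold for all $\alpha_n\in[0,1]$.

**Lemma 4.1.** *We have $E_2=F(x_0)$. For $n\ge2$, the points $x_n,y_n$ belong to $S(E_n)$, and*
$$F(x_n)\le W_n\le F(x_n)+\tfrac12|g_{n-1}|^2,\tag{4.1}$$
$$\langle g_{n-1},v_{n+1}\rangle\le W_{n+1}-W_n\le\langle g_n,v_{n+1}\rangle,\tag{4.2}$$
$$E_{n+1}\le E_n-\tfrac12(1-\alpha_n^2)|v_n|^2-\tfrac12|g_n|^2,\tag{4.3}$$
$$Q_{n+1}=\alpha_nQ_n+\tfrac12\alpha_n(1+\alpha_n)|v_n|^2-\langle g_n,y_n\rangle+\tfrac12|g_n|^2.\tag{4.4}$$

**Lemma 4.2.** *If $S(E_n)\subset B(0,R)$ and $E_{n+\ell}\ge E_n/2>0$, then $\ell\le64R^2/E_n$.*

In proving upper bounds we may assume $E_n>0$, since the energy stays zero once it vanishes.

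### 4.3 Proofs

#### 4.3.1 Proof of Theorem 3.1

By (2.1) and Lemma 4.2, the energy stays in $(2^{-j-1},2^{-j}]$ for $O(2^{j(1-2/p)})$ steps. Summing over $j$ proves point 1 for $E_n$, hence for $F(x_n)$ and $|v_n|^2$.

It follows that $|y_k|\le\eta$ for $k\ge n_0$, with $n_0$ uniform over the class. Then $H(\beta)$ and (4.4) give
$$\beta W_{k+1}-|v_k|^2\le\alpha_kQ_k-Q_{k+1}.\tag{4.5}$$
Multiply (4.3) by $k^r$ and sum by parts over $n_0\le k<n$. Since $b-r/2=r/\beta$,
$$(n-1)^rE_n\le C+\frac r\beta\sum k^{r-1}(\beta W_{k+1}-|v_k|^2)+C\sum k^{r-2}E_k.$$
Put $\theta=\frac12+\frac1p=1-\frac1{2\nu}$. By (2.1), $E_k+|Q_k|\lesssim E_k^\theta$. Insert (4.5) and sum by parts again:
$$n^rE_n\lesssim1+n^{r-1}E_n^\theta+\sum_{k<n}k^{r-2}E_k^\theta.$$
Let $M_n=\max_{2\le k\le n}k^{\min\{r,2\nu\}}E_k$. The last inequality gives $M_n\lesssim1+M_n^\theta$ if $r\ne2\nu$, and $M_n\lesssim1+M_n^\theta\log n$ if $r=2\nu$. Since $\theta<1$, this and point 1 prove point 2. ∎

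#### 4.3.2 Proof of Theorem 3.2

Define
$$\Phi(\theta)=2\nu\theta+r(1-\theta),\qquad \Psi(\theta)=\tfrac12+(2\nu-1)\theta+b(1-\theta),\qquad \sigma=\min_{[0,1]}\max\{\Phi,\Psi\}.$$
If $r\ge2\nu$, then $\sigma=2\nu$. If $r<2\nu$, then $r-b=r(\frac12-\frac1\beta)<1$, because $\beta\le p$. In that case $\sigma=r$ when $r\ge b+\frac12$. Otherwise $\sigma=\min\{b+\frac12,\Phi(\theta_*)\}$, where
$$\theta_*=\frac{b+\frac12-r}{b+1-r}$$
solves $\Phi=\Psi$. The theorem therefore says that $\rho_1=\max\{\nu,\sigma\}$.

**Part 1: the guarantee.** For an energy level $E$, let $R$ be the length of $S(E)$, and put
$$P=\frac R{\sqrt E},\qquad u=\sqrt{2(E-F)},\qquad J=\int_{S(E)}u,\qquad T=\int_{S(E)}\frac1u.$$
Let $d(x)$ be the distance from $x$ to the endpoint of $S(E)$ on the same side of $0$. Concavity gives
$$u(x)^2\ge2E\,d(x)/R.\tag{4.6}$$
Hence $J\asymp PE$ and $T\asymp P$. By Fubini's theorem, $J$ is a primitive of $T$ as a function of $E$.

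The ratio $J(E)/\sqrt E$ is nondecreasing. For small $E$, flatness and a change of variable give $J(\lambda^\beta E)\ge\lambda^{1+\beta/2}J(E)$ for $\lambda\le1$. Equivalently,
$$E'/E\le\big(J(E')/J(E)\big)^{r/b}\qquad(E'\le E).\tag{4.7}$$

**Lemma 4.3.** *Let $\delta$ be small, $n\ge n(\delta,b)$ and $\ell=\lceil\delta^2n\rceil$. If $E_{n+\ell}\ge(1-\delta)E_n$ and $P(E_n)\le\delta^3n$, then*
$$J(E_{n+\ell})\le J(E_n)(1+\ell/n)^{-b'},\qquad b'=b-C\delta^{1/4},$$
*where $C$ depends only on $b$.*

Starting from a large $n_0$, set $n_{j+1}=n_j+\lceil\delta^2n_j\rceil$. Call $j$ *fast* if $E_{n_{j+1}}<(1-\delta)E_{n_j}$. For small $\delta$, a fast step decreases $n^{2\nu}E_n$. It also satisfies the conclusion of Lemma 4.3, because it multiplies $J$ by at most $\sqrt{1-\delta}$.

Suppose that $j$ is not fast, and put $n=n_j$. Lemma 4.2 gives $P(E_n)\gtrsim\sqrt n$, so $E_n\lesssim n^{-1/2}J(E_n)$. Here constants may depend on $\delta$.

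Let $m\le n$ be the last grid point with $P(E_m)>\delta^3m$, or $m=n_0$ if there is none. By (2.1), $E_m\lesssim m^{-2\nu}$ and $J(E_m)\lesssim m^{1-2\nu}$. Lemma 4.3 and (4.7) now give
$$E_n\lesssim m^{-2\nu}(m/n)^{rb'/b},\qquad E_n\lesssim n^{-1/2}m^{1-2\nu}(m/n)^{b'}.$$
Writing $m=n^\theta$, we get $E_n\lesssim n^{-\sigma+C\delta^{1/4}}$. Fast steps preserve this bound, since $\sigma\le2\nu$. Monotonicity extends it to all $n$. Together with Theorem 3.1, this proves $\rho_1\ge\max\{\nu,\sigma\}$.

**Part 2: the examples.** Take $F=|x|^p$ near $0$ and $x_0=R=cn^{1-\nu}$, with $c$ small. All gradients along the orbit are at most $pR^{p-1}$, so $|x_n-x_0|\le pn^2R^{p-1}\le R/2$. Thus $F(x_n)\gtrsim n^{-2\nu}$ and $\rho_1\le2\nu$. From now on, assume $r<2\nu$.

**Lemma 4.4.** *Let $q\ge1$, $\mu=\frac12-\frac1q$, and $s>r_q$ with $s\mu<1$. For a large integer $m$, let $F$ equal $m^{-2}|x|^q$ on $[-2,2]$ if $q\ge2$. If $q<2$, let $F$ be the Moreau envelope of $m^{-2}|x|^q$. Start at $x_0=1$. There are $c,C>0$, depending only on $b,q,s$, such that*
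$$\max_{n\le k\le2n}F(x_k)\ge c\,m^{-2}(m/n)^s$$
*whenever $m\ge C$, $n\ge Cm$ and $m^2(n/m)^{2s\mu}\ge Cn$.*

First fix $m$, take $q\in[\beta,p]$ with $q>2$, and let $s$ decrease to $\max\{r_q,\nu_q\}$. If $r_q<2\nu_q$, the lemma applies to all large $n$ and gives
$$\rho_1\le\max\{r_q,\nu_q\}.\tag{4.8}$$
If $r_q\ge2\nu_q$, (4.8) follows from $\rho_1\le2\nu$.

When $r<b+\frac12$, choose $q$ with $\nu_q=\max\{\nu,b+\frac12\}$. The identity $r_q=b\nu_q/(\nu_q-\frac12)$ shows that $q\in[\beta,p]$ and $r_q\le\nu_q$. Hence $\rho_1\le\max\{\nu,b+\frac12\}$ in this case.

Next take $q=\beta$, $m=\lceil n^\theta\rceil$ with $0<\theta<1$, and $R=m^{1-\nu}$. Put
$$G(x)=R^{p-\beta}|x|^\beta+(|x|-2R)_+^p.$$
This function satisfies $G\ge4^{-p}|x|^p$ and the flatness inequality of order $\beta$. If $\beta<2$, let $F$ be its Moreau envelope. By (2.2), it inherits $H(\beta)$ and local growth of order $p$. If $\beta\ge2$, let $F=G$ on a small fixed interval, extended affinely. In both cases $(F,R)$ belongs to a class $\mathcal C_1(\eta,K)$ independent of $m$.

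The orbit from $x_0=R$ is $R$ times the orbit of Lemma 4.4. When $s=r$, the inequality $2\theta+2s\mu(1-\theta)>1$ is exactly $\Phi(\theta)>\Psi(\theta)$. For such $\theta$, and $s$ slightly larger than $r$, the lemma gives an error $\gtrsim m^{-2\nu}(m/n)^s$. Thus $\rho_1\le\Phi(\theta)$.

Let $\theta\downarrow0$ if $r\ge b+\frac12$, and $\theta\downarrow\theta_*$ otherwise. Combining the bounds gives $\rho_1\le\max\{\nu,\sigma\}$. ∎

#### 4.3.3 Proof of Theorem 3.3

Theorem 3.1 gives $\rho_N\ge\rho_*$. If the interval for $\rho$ in the statement is empty, then $\rho_1\le2\nu$ and (4.8) with $q=p$ give $\rho_1=\rho_*$.

Otherwise, fix $\rho$ in that interval and put
$$a=\frac\rho p,\qquad \omega=1-\frac\rho{2\nu}\in(0,\tfrac12),\qquad \bar\beta=\frac{2\rho}{2b-\rho}\in(\beta,p).$$
Choose $\beta<\beta_1<\bar\beta<\beta_2<p$.

**Lemma 4.5.** *There is an absolute constant $c_0>0$ with the following property. For $0<\Delta_0<1<A$, there is a smooth curve $\xi:[1,\infty)\to\mathbb R^{N'}$, with $N'=N'(\Delta_0,A)$, such that*
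$$|\xi|=1,\qquad |\xi^{(j)}(s)|=O(s^{-3/16-j/4})\quad(j=1,2,3).$$
*Writing $\Delta=|\log(\tilde s/s)|$, it satisfies*
$$1-|\langle\xi(s),\xi(\tilde s)\rangle|\ge c_0\min\{\Delta^{1/2},s^{9/8}\Delta^2\}\quad\text{if }\Delta\le1,$$
$$\langle\xi(s),\xi(\tilde s)\rangle=0\quad\text{if }\Delta_0\le\Delta\le A.$$

Choose $\Delta_0$ so small that $c_0\Delta_0^{-1/2}\ge10\rho/\omega$ and $a\Delta_0/\omega\le1$. Choose $A$ so large that $\lambda_0:=e^{-aA/\omega}<1-1/\bar\beta$.

**Part 1: the orbit.** Regard $\mathbb C^{N'}$ as a real Euclidean space. For large $t$, set
$$R=t^{-a},\qquad s=t^\omega/\omega,\qquad \Omega=\dot s=t^{\omega-1},\qquad X=e^{is}\xi(s),\qquad x(t)=RX.$$
Then $R^2\Omega^2=R^p=t^{-\rho}$ and $1/t\ll\Omega\ll1/s$. The force that makes this curve an orbit of the scheme is
$$h(t)=\frac{t-1}{t-1+b}\big(x(t-1)-x(t-2)\big)-\big(x(t)-x(t-1)\big).$$
Differentiation gives
$$\dot x=R\Omega e^{is}\Big(i\xi+\xi'-\frac a{\omega s}\xi\Big),\qquad \ddot x=R\Omega^2\big(-X+2ie^{is}\xi'+O(s^{-11/16})\big),$$
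and $x^{(3)}=R\Omega^3(-iX+o(1))$. Writing finite differences as integrals of derivatives, we obtain
$$h=-\ddot x-\frac bt\dot x+O(R\Omega^3)=R\Omega^2\big(X-2ie^{is}\xi'+O(s^{-11/16})\big),\qquad \dot h=R\Omega^3(iX+o(1)).\tag{4.9}$$

We have exactly $|\dot x|^2=t^{-\rho}(1+|\xi'|^2+a^2/(\omega s)^2)$. Since $s|\xi'||\xi''|\to0$, its derivative is $(-\rho+o(1))t^{-\rho-1}$. Since also $t\Omega^2\to0$,
$$\langle h,\dot x\rangle=(\rho/2-b+o(1))\,t^{-\rho-1}.$$
Therefore $V(t)=-\int_t^\infty\langle h,\dot x\rangle$ satisfies
$$V\sim t^{-\rho}/\bar\beta,\qquad t\dot V/V\to-\rho,\qquad \langle h,x\rangle/V\to\bar\beta.\tag{4.10}$$

**Part 2: the interpolation inequalities.** Let $\chi(u)=1+u$ for $u\le0$, and $\chi(u)=(1+u/\beta_1)^{\beta_1}$ for $u\ge0$. This function is convex, increasing and $C^1$, and $\chi(u)\le e^u$.

A tilde denotes evaluation at a second time $\tilde t$. We claim that, when both times are large,
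$$\chi(u)\le\tilde V/V,\qquad\text{where } u=\langle h,\tilde x-x\rangle/V.\tag{4.11}$$
Put $\lambda=\tilde R/R$ and $\Delta=|\log(\tilde s/s)|$.

*Case 1: $|\tilde s-s|\le1$.* For $t_1,t_2$ between the two times, (4.9) gives $\langle\dot h(t_1),\dot x(t_2)\rangle\ge\frac12R^2\Omega^4$, because $\cos1>\frac12$. Hence
$$\tilde V-V-\langle h,\tilde x-x\rangle=\int_t^{\tilde t}\!\int_t^{t_2}\langle\dot h(t_1),\dot x(t_2)\rangle\,dt_1dt_2\ge cV\Omega^2(\tilde t-t)^2.$$
The number $w=\tilde V/V-1$ is $O(|\tilde t-t|/t)=o(1)$. Since $t\Omega\to\infty$, we get $u\le w-w^2\le\log(1+w)$. This proves (4.11).

*Case 2: $|\tilde s-s|\ge1$ and $\Delta\le\Delta_0$.* Here $\Delta\gtrsim1/s$. With $D=|\tilde X-X|$, Lemma 4.5 gives
$$\tfrac12D^2\ge1-|\langle\xi,\tilde\xi\rangle|\ge10(\rho/\omega)\Delta,\qquad D\gtrsim s^{-7/16}.$$
We pair each term of the expansion of $h$ in (4.9) with $\tilde X-X$. The term $X$ contributes $-D^2/2$, and the remainder contributes $O(s^{-11/16}D)=o(D^2)$. For the middle term,
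$$|\langle ie^{is}\xi',\tilde X-X\rangle|=|\sin(\tilde s-s)|\,|\langle\xi',\tilde\xi\rangle|\le|\xi'|D^2=o(D^2).$$
Indeed $|\sin(\tilde s-s)|\le D$, and $\xi'\perp\xi$ gives $|\langle\xi',\tilde\xi\rangle|\le|\xi'|(1-\langle\xi,\tilde\xi\rangle^2)^{1/2}\le|\xi'|D$.

Finally, $|\lambda-1|\le2(a/\omega)\Delta$. Thus
$$\frac{\langle h,\tilde x-x\rangle}{R^2\Omega^2}\le-\frac{D^2}4+\frac{3a}\omega\Delta\le-\frac{2\rho}\omega\Delta.$$
As $\bar\beta>1$, (4.10) gives $u\le-2(\rho/\omega)\Delta\le\log(\tilde V/V)$.

*Case 3: $\Delta\ge\Delta_0$.* We use
$$u=\bar\beta\big(\lambda\langle X,\tilde X\rangle-1\big)+o(1)(1+\lambda).$$
If $\Delta\le A$, the inner product vanishes. If $\Delta>A$ and $\tilde t>t$, then $\lambda\le\lambda_0$. In both cases $u<-1$, so $\chi(u)<0$.

If $\Delta>A$ and $\tilde t<t$, then $\lambda\ge1/\lambda_0>1$ and $u\le\beta_2(\lambda-1)$. Therefore
$$\chi(u)\le(1+u_+/\beta_2)^{\beta_2}\le\lambda^{\beta_2}\le\tilde V/V,$$
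because $\tilde V/V=(1+o(1))\lambda^p$. This completes the proof of (4.11).

**Part 3: the convex pieces.** For a large $n_0$ and integers $n\ge n_0$, define
$$P_n(x)=V(n)\,\chi\Big(\frac{\langle h(n),x-x(n)\rangle}{V(n)}\Big).$$
These functions are convex, with $P_n(x(n))=V(n)$ and $\nabla P_n(x(n))=h(n)$. By (4.11), $P_n(x(k))\le V(k)$ for all $k\ge n_0$.

We have $\langle h(n),x(n)\rangle\ge\beta_1V(n)$ and $(u+\beta_1)\chi'(u)\ge\beta_1\chi(u)$. Consequently
$$P_n(0)<0,\qquad \langle\nabla P_n(x),x\rangle\ge\beta_1P_n(x).\tag{4.12}$$
If $P_n(x)\ge0$, then $\langle h(n),x\rangle\ge(\beta_1-1)V(n)$, so $|x|\gtrsim R(n)$. In that case $P_n(x)\lesssim R(n)^{p-\beta_1}|x|^{\beta_1}$. Hence $\sup_nP_n(x)\le C|x|^p$ for all $x$.

**Part 4: starting from rest.** Set $x_n=x(n)$ for $n\ge n_0-2$, and $x_n=0$ for smaller $n$. We add one real coordinate $z_n$. For $n\ge2$, write
$$(h_n,f_n)=\alpha_{n-1}(x_{n-1}-x_{n-2},\,z_{n-1}-z_{n-2})-(x_n-x_{n-1},\,z_n-z_{n-1}).$$
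Determine $z_n$ by the conditions
$$z_0=z_1,\qquad f_n=n_0-n\quad(2\le n\le n_0),\qquad z_n=0\quad(n\ge n_0).$$
Then $z_1>\dots>z_{n_0}=0$, $f_{n_0+1}<0$, and $f_n=0$ for $n>n_0+1$. There is therefore a strictly convex $C^1$ function $\psi$ with $\psi(0)=0$ and $\psi'(z_n)=f_n$ for $2\le n\le n_0$.

For a large number $Z$, put $\hat x_n=(x_n,Zz_n)$ and $\hat h_n=(h_n,Zf_n)$. For $n\ge n_0$, define $\hat P_n$ by the formula for $P_n$, using these vectors. For $2\le n<n_0$, define
$$\hat P_n(w)=Z^2\psi(z_n)+\langle\hat h_n,w-\hat x_n\rangle.$$

We check that $\hat P_n$ is a largest piece at $\hat x_n$.

- If $n<n_0$, its value there is of order $Z^2$, and by strict convexity it exceeds the other affine pieces by an amount of order $Z^2$. The pieces with $k\ge n_0$ are at most $P_k(x_n)=O(1)$, because $f_kz_n\le0$.
- If $n\ge n_0$, the affine pieces are at most $-cZ^2+O(1)$, and Part 3 applies to the others.

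The affine pieces are also negative at the origin.

Fix $Z$, then a small $\varepsilon>0$, and let
$$G(w)=\max\Big\{\varepsilon|w|^p,\ \sup_{n\ge2}\hat P_n(w)\Big\}.$$
Then $\hat h_n\in\partial G(\hat x_n)$ for all $n\ge2$. By (2.2), $(\hat x_n)$ is exactly the orbit of the Nesterov scheme on the Moreau envelope $F$ of $G$.

Near the origin, the affine pieces and $\hat P_{n_0+1}$ are inactive. There $G(w)\asymp|w|^p$, and (4.12) gives $G(\lambda w)\le\lambda^{\beta_1}G(w)$ for $0\le\lambda\le1$. By convexity, each $h\in\partial G(w)$ satisfies $\langle h,w\rangle\ge\beta_1G(w)$ and $|h|\lesssim|w|^{p-1}$.

For $y=w+h\to0$, (2.2) now gives
$$F(y)=(1+o(1))G(w)\asymp|y|^p,\qquad \langle\nabla F(y),y\rangle\ge\beta_1G(w)\ge\beta F(y).$$
In particular, $F(\hat x_n)\asymp n^{-\rho}$. After rescaling so that $|\hat x_0|\le1$, we conclude that $\rho_{2N'+1}\le\rho$.

Let $\rho\downarrow\rho_*$. If $\beta>1$, the same $\Delta_0$ and $A$ work for all $\rho$ close to $\rho_*$, so the dimension stays fixed. ∎

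#### 4.3.4 Proof of Theorem 3.4

Here $c,c_1,C>0$ depend only on $N,b$. The terms $O(1)$ and the meaning of "large" may also depend on the radius of $S(E_2)$.

Put $\kappa=b-\frac12$ and $e_j=-\log_2(2^jE_{2^j})$. Lemma 4.2 gives $e_j\ge-O(1)$, and monotonicity gives $e_{j+1}\ge e_j-1$. Call $j$ *slow* if $e_{j+1}\le e_j+\kappa$.

**Part 1: a slow block removes volume.** Let $j$ be large and slow, with $e_j\le j/2$. Put $n=2^j$ and $E=E_n$. Sums run over $n\le k<2n$. By (4.3),
$$\sum(1-\alpha_k^2)(1-W_k/E_k)\le(1+\kappa)\log2.$$
On the other hand, $\sum(1-\alpha_k^2)\to2b\log2>(1+\kappa)\log2$. Hence $F(y_k)\ge c_1E$ for at least $cn$ indices.

Identity (4.4) holds with any $z\in S(E)$ as origin. Since $\sqrt E=o(nE)$, summing it gives
$$\sum\langle g_k,y_k-z\rangle=\sum|v_k|^2+o(nE).$$
Taking $z=0$ shows that $\sum|v_k|^2\ge cnE$, so
$$E_{2n}\le(1-c)E.\tag{4.13}$$

Also $\langle g_k,y_k-z\rangle\ge-E$, so $\sum|\langle g_k,y_k-z\rangle|\le CnE$. Apply this to $0$ and to $N$ vectors of $S(E)$ with maximal absolute determinant. Every point of $S(E)$ has coordinates in $[-1,1]$ in that basis. Together with $\sum|g_k|^2\le2E$ and Markov's inequality, this yields an index $k$ such that
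$$F(y_k)\ge c_1E,\qquad |g_k|^2\le CE/n,\qquad \sup_{z\in S(E)}|\langle g_k,z\rangle|\le CE.$$

Let $B$ be the unit ball and $\varrho\le\sqrt{nE}$. The range of $\langle g_k,\cdot\rangle$ on $S(E)+\varrho B$ has length at most $CE$. By convexity, its maximum drops by at least $c_1E/2$ on $S(c_1E/2)+\varrho B$. The cap that is removed contains a homothetic copy of $S(E)+\varrho B$ of fixed ratio. Thus
$$\operatorname{vol}\big(S(c_1E/2)+\varrho B\big)\le(1-c)\operatorname{vol}\big(S(E)+\varrho B\big).\tag{4.14}$$

**Part 2: counting slow blocks.** For $1\le i\le N$, let $w_i(j)$ be the least $w$ such that $S(E_{2^j})$ lies within distance $w$ of a linear subspace of dimension $i-1$. Put $a_i(j)=-2\log_2w_i(j)$. These numbers are nondecreasing in $j$ and bounded below. John's ellipsoid theorem gives
$$-2\log_2\operatorname{vol}\big(S(E_{2^j})+2^{-Y/2}B\big)=\sum_i\min\{a_i(j),Y\}+O(1).$$
Suppose that $j'$ is large, that $e_j\le Y\le j'/2$ on $[j',j'')$, and that this interval contains $M$ slow indices. By (4.13), a bounded number of slow blocks reduces the energy by the factor $c_1/2$. So (4.14) gives
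$$\sum_i\big(\min\{a_i(j''),Y\}-\min\{a_i(j'),Y\}\big)\ge cM-O(1).\tag{4.15}$$

Fix a small $\varepsilon=\varepsilon(N,b)$. For a large integer $J$, put $Y_l=\varepsilon^lJ$, and suppose that $e_J\le Y_{N+2}$. For $1\le l\le N+2$, let $j_l$ be the least integer $j\ge J/2$ such that $e\le Y_l$ on $[j,J]$.

If $j_1=\lceil J/2\rceil$, then $[j_1,J)$ contains at least $cJ$ slow indices, since every other index raises $e$ by more than $\kappa$. This contradicts (4.15), whose left side is at most $N\varepsilon J+O(1)$.

Hence $j_1>\lceil J/2\rceil$, and minimality gives $e_{j_l}\ge Y_l-1$ for every $l$. For $l\le N+1$, the interval $[j_l,j_{l+1})$ therefore contains at least $Y_l/2$ slow indices. By (4.15), some $i$ satisfies
$$a_i(j_l)<Y_l,\qquad a_i(j_{l+1})\ge cY_l-O(1)\ge Y_{l+1}.$$
By monotonicity, this $i$ cannot occur for a later $l$. We obtain $N+1$ distinct elements of $\{1,\dots,N\}$, a contradiction.

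Thus $e_J>\varepsilon^{N+2}J$ for all large $J$, and we may take $\delta=\varepsilon^{N+2}$. The bound is uniform on $\mathcal C_N(\eta,K)$ by (2.1). ∎

## A Proofs of Lemmas 4.1–4.4

**Proof of Lemma 4.1.** The descent lemma and convexity give (4.1). For (4.2), apply the standard inequality
$$F(y')\ge F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac12|\nabla F(y')-\nabla F(y)|^2$$
to $y_{n-1},y_n$ in both orders. Adding the identity
$$\tfrac12|v_{n+1}|^2=\tfrac12\alpha_n^2|v_n|^2-\langle g_n,v_{n+1}\rangle-\tfrac12|g_n|^2\tag{A.1}$$
to the upper bound in (4.2) gives (4.3). In turn, (4.3) gives $F(y_n)=W_{n+1}+\frac12|g_n|^2\le E_n$.

For (4.4), use $2Q_n=|x_n|^2-|x_{n-1}|^2$ and expand $|x_n+\alpha_nv_n-g_n|^2$. Finally, $y_1=x_0$ and $v_2=-g_1$, so $E_2=F(x_0)$. ∎

**Proof of Lemma 4.2.** Put $E=E_n$ and sum over $n<k\le n+\ell$. Since $(1-\alpha)^2\le1-\alpha^2$ on $[0,1]$, (4.3) gives $\sum|g_{k-1}|^2\le E$ and $\sum|v_k-v_{k-1}|^2\le2E$. By convexity,
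$$\sum W_k\le\sum\langle g_{k-1},y_{k-1}\rangle\le R\sqrt{\ell E}.$$
Summation by parts gives
$$\sum|v_k|^2=\langle v_{n+\ell},x_{n+\ell}\rangle-\langle v_n,x_n\rangle-\sum\langle v_k-v_{k-1},x_{k-1}\rangle\le2R\sqrt{2E}+R\sqrt{2\ell E}.$$
Hence $\ell E/2\le\sum E_k\le4R\sqrt{\ell E}$. ∎

**Proof of Lemma 4.3.** Evaluate $R,P,u,J,T$ at $E=E_n$, and put $\zeta=\delta^{1/4}$. Lemma 4.2 gives $P\ge1/\delta$ for large $n$. For $n<k\le n+\ell$, (4.1) and (4.3) give
$$|v_k-v_{k-1}|\le2\sqrt{\delta E},\qquad u(x_k)-2\sqrt{\delta E}\le|v_k|\le u(x_k).\tag{A.2}$$
Also, $x_k$ lies between $0$ and $y_{k-1}$.

Split these indices into maximal *runs* on which $v_k\ge0$ or $v_k<0$. On a run, $\sum\varphi(x_k)|v_k|$ is a Riemann sum for $\varphi$ on the interval traversed. Its error is at most $\sqrt{2E}\operatorname{Var}\varphi$.

*Each run other than the first and last has $\sum v_k^2\ge(1-C\sqrt\delta)J$.* At both ends of such a run the velocity changes sign, so $u\le4\sqrt{\delta E}$ there. The relation $g_{k-1}=\alpha_{k-1}v_{k-1}-v_k$ shows that an upward turn occurs to the left of $0$, and a downward turn to the right. By (4.6), the run covers $S(E)$ except for a length at most $16\delta R$. Now use (A.2) and the Riemann sum for $u$, whose variation is $2\sqrt{2E}$.

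*Each run has at most $(1+C\zeta)T$ indices.* First consider the indices with $u(x_k)\ge\zeta\sqrt E$. Use (A.2) and the Riemann sum for $1/\max\{u,\zeta\sqrt E\}$. Their number is at most $(1+C\zeta)(T+C/\zeta)$.

The other indices form at most two blocks, each on one side of $0$. On such a block $F(x_k)\ge E/2$, so $g_{k-1}$ has constant sign and
$$|g_{k-1}|\ge|F'(x_k)|\ge\sqrt E/(2P).$$
The friction term $(1-\alpha_{k-1})|v_{k-1}|$ is at most $C\delta^3\sqrt E/P$. So the velocity changes monotonically by at least $\sqrt E/(4P)$ per step, while $|v_k|\le\zeta\sqrt E$. Each block thus has at most $8\zeta P+1$ indices. The claim follows from $T\asymp P\ge1/\delta$.

Since $T\lesssim\delta\ell$, the two claims and (4.3) give
$$E-E_{n+\ell}\ge(1-C\zeta)\,\frac{b\ell}n\,\frac JT.$$
For $(1-\delta)E\le E'\le E$, (4.6) gives $T(E')\ge\int_{S(E')}u^{-1}\ge(1-C\sqrt\delta)T$. Integrating in $E'$, we get
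$$J(E_{n+\ell})\le(1-b'\ell/n)J\le(1+\ell/n)^{-b'}J.\qquad∎$$

**Proof of Lemma 4.4.** The orbit stays in $[-1,1]$, and $E_k\le m^{-2}$. In this proof, put $P(E)=m(m^2E)^{-\mu}$. Directly for $q\ge2$, and by (2.2) for $q<2$,
$$g_ky_k=qW_{k+1}+O(g_k^2),\qquad W_k\le E\ \Longrightarrow\ |x_k|\le P(E)\sqrt E,\quad |g_{k-1}|\lesssim\frac{\sqrt E}{P(E)}.\tag{A.3}$$
For a real number $\lambda$, let
$$\mathcal E_k=E_k+g_{k-1}v_k+\lambda Q_k/k,\qquad \Gamma_k=|g_{k-1}|+|g_k|.$$
Combine the lower bound in (4.2) with (A.1) and (4.4). Using $|W_{k+1}-W_k|\lesssim\Gamma_k\sqrt{E_k}$, we obtain
$$\mathcal E_{k+1}-\mathcal E_k\ge-\frac1k\Big[(b-\lambda)v_k^2+\lambda qW_k+\lambda(b+1)\frac{Q_k}k\Big]-C\Big[\Gamma_k^2+\frac{E_k}{k^2}+\frac{|Q_k|}{k^3}\Big].\tag{A.4}$$

*Step 1: oscillations begin.* Take $\lambda=(b-1)/2$. The first bracket equals $(b+1)(\mathcal E_k-g_{k-1}v_k)-c_1W_k$, where $c_1=b+1-\lambda q$. This constant is positive because $r_q\mu<1$.

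We have $\Gamma_k\lesssim m^{-2}$ and $|Q_k|\lesssim m^{-1}$. The first bound gives $x_k\ge\frac12$, hence $W_k\gtrsim m^{-2}$, for $k\le cm$.

Multiply (A.4) by $(k+1)^{b+1}$ and sum up to $n_1=Am$, for a fixed integer $A$. The errors, including the initial term, are bounded by
$$C\sum_{k\le Am}k^{b+1}\big(m^{-4}+m^{-2}k^{-2}+m^{-1}k^{-3}\big)=o(m^{b-1}).$$
For large $m$, it follows that $\mathcal E_{n_1}\ge cm^{-2}A^{-b-1}$, with $c$ independent of $A$. In terms of $e=m^2E_{n_1}\le1$, this gives
$$e+e^{1-\mu}/A\gtrsim A^{-b-1}.$$
So $e\ge c(A)>0$.

Put $\tau=P(E_{n_1})/n_1=e^{-\mu}/A$. If $\mu\le0$, then $\tau\le1/A$. If $\mu>0$, then $\tau^{1/\mu}/(1+\tau)\lesssim A^{b+1-1/\mu}$, and $1/\mu>b+1$. In both cases $\tau$ is as small as we wish when $A$ is large.

*Step 2: a lower barrier.* Now take $\lambda=r_q/q=b-r_q/2$, and a small $\varepsilon>0$. Whenever
$$\sqrt{k/\varepsilon}\le P(E_k)\le\varepsilon k,\tag{A.5}$$
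relations (A.3) and (A.4) give
$$\mathcal E_k=(1+O(\varepsilon))E_k,\qquad \mathcal E_{k+1}\ge\Big(1-\frac{r_q+C\varepsilon}k\Big)\mathcal E_k\ge\Big(\frac k{k+1}\Big)^s\mathcal E_k.\tag{A.6}$$
Choose $A$ with $\tau\le\varepsilon/2$, and put $B_k=E_{n_1}(n_1/k)^s$.

The ratio $P(B_k)/k$ decreases, because $s\mu<1$. The ratio $P(B_k)^2/k$ is monotone, and the hypotheses make it as large as we wish at $k=n_1$ and $k=2n$. Thus (A.5) holds whenever $n_1\le k\le2n$ and $B_k/2\le E_k\le B_k$.

Moreover, if $E_k\ge B_k/2$, then $P(E_k)\ge\min\{m,P(B_k/2)\}$ is large. By (4.2) and (A.1), a single step then gives $E_{k+1}\ge(1-\varepsilon)E_k$.

Consequently, any excursion of $E_k$ below $B_k$ starts above $(1-\varepsilon)B_k$. By (A.6) and induction, it remains above $(1-C\varepsilon)B_k$. Hence $E_k\ge B_k/2$ on $[n_1,2n]$.

*Step 3: function values.* Put $B=B_{2n}$, and suppose that $W_k<B/4$ throughout $[n,2n]$. Then $|v_k|\ge\sqrt{B/2}>|g_{k-1}|$, so the velocity keeps its sign. The orbit travels at least $n\sqrt{B/2}$. But (A.3) gives $|x_k|\le P(B)\sqrt B\le\varepsilon n\sqrt B$, a contradiction.

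So some $k\in[n,2n]$ has $W_k\ge B/4$. By (4.1) and (A.3), $F(x_k)\ge W_k/2\gtrsim m^{-2}(m/n)^s$. ∎

## B A smoothed snowflake curve

**Proof of Lemma 4.5.** Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large absolute integer $M$, let $\mathbf e_0,\dots,\mathbf e_{M-1}$ be the standard basis of $\mathbb C^M$, and define
$$\zeta(s)=\sum_{j\ge0}\varphi(2^js^{-3/4})\,2^{-j/4}e^{i2^j\log s}\,\mathbf e_{j\bmod M}.$$
This curve is bounded. Termwise differentiation gives $|\zeta^{(l)}(s)|\lesssim s^{-3/16-l/4}$ for $l=1,2,3$.

Let $s<\tilde s$ and $\Delta\le1$. Let $k$ be the largest integer with $2^k\le\min\{1/\Delta,s^{3/4}\}$. Consider coordinate $k\bmod M$ of $\zeta(\tilde s)-\zeta(s)$.

- The term $j=k$ has modulus at least $\frac12\,2^{3k/4}\Delta$.
- The terms $j\le k-M$ total at most $C2^{-3M/4}\,2^{3k/4}\Delta$.
- The terms $j\ge k+M$ vanish unless $2^{k+1}\le s^{3/4}$. In that case $2^{k+1}\Delta>1$, and they total at most $C2^{-M/4}\,2^{3k/4}\Delta$.

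For large $M$, therefore,
$$|\zeta(\tilde s)-\zeta(s)|\gtrsim\min\{\Delta^{1/4},s^{9/16}\Delta\}.$$
Since $s\asymp\tilde s$, the order of the two parameters does not matter.

Set $\xi_1=(1,\zeta)/|(1,\zeta)|\in\mathbb R^{1+2M}$. As $\zeta$ is bounded,
$$1-|\langle\xi_1(s),\xi_1(\tilde s)\rangle|\gtrsim|\zeta(s)-\zeta(\tilde s)|^2,$$
with an absolute constant.

Next take a smooth nonnegative bump, supported in an open interval of length $\Delta_0$ and positive on a closed interval of length $\Delta_0/2$. Periodize it with a period that is a multiple of $\Delta_0/2$ and exceeds $A+\Delta_0$. Use its finitely many translates by multiples of $\Delta_0/2$ as coordinates, and normalize. This gives a smooth periodic unit vector $\xi_2$, whose values are orthogonal at parameters differing by an amount in $[\Delta_0,A]$.

The curve $\xi(s)=\xi_1(s)\otimes\xi_2(\log s)$ has all the required properties, since inner products of tensor products multiply. ∎
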